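# THE DFP METHOD CAN FAIL ON CONVEX POLYNOMIALS, EVEN WITH UNIT STEPLENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strictly convex polynomial in two variables, with bounded level sets, on which the DFP method converges to a point where the gradient is not zero. This happens for an open set of starting points and starting matrices. Every steplength equals one and satisfies the strong Wolfe conditions for all parameters $\alpha\le 1/4$ and $\beta\ge 0.7$, a range that contains the usual values. The Hessian is positive definite except at the limit point. The same failure occurs on a strongly convex function with Lipschitz gradient that is smooth except at one point. For arbitrary Wolfe parameters, with specially chosen steplengths, we obtain failure on an explicit family of convex quartics.

**Key words.** quasi-Newton methods, DFP method, global convergence, convex polynomials, counterexample

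**AMS subject classifications.** 65K05, 90C53

## 1. Introduction

A quasi-Newton code normally tries the unit steplength first and keeps it if it passes two simple tests. On convex problems this practice is known to be safe for every member of the restricted Broyden class but one. Powell (1976) proved convergence for the BFGS method. Byrd, Nocedal and Yuan (1987) covered the rest of the class, apart from the DFP method of Davidon (1959) and Fletcher and Powell (1963). We show that DFP, implemented in this way, can converge to the wrong point on a convex polynomial.

To minimize $f$, with gradient $g$, the methods take steps

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

where $B_1$ is symmetric and positive definite. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The DFP update is

$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.2}$$

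The member of the restricted Broyden class with parameter $\phi\in[0,1]$ subtracts from (1.2) the matrix

$$(1-\phi)(s_k^TB_ks_k)\,w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

The Wolfe conditions, with $0<\alpha<\frac12$ and $\alpha<\beta<1$, are

$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k, \tag{1.4}$$

$$g_{k+1}^Ts_k\ge\beta g_k^Ts_k. \tag{1.5}$$

The strong Wolfe conditions replace (1.5) by

$$|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|. \tag{1.6}$$

The customary values are $\alpha=10^{-4}$ and $\beta=0.9$.

Suppose that $f$ is convex and twice continuously differentiable, with bounded level sets. Byrd, Nocedal and Yuan (1987, §5) showed that (1.4) and (1.5) imply $g_k\to0$ for every $\phi\in[0,1)$. For DFP, Powell (1971), (1972) proved convergence on convex functions with exact line searches, and Yuan (1995) treated inexact searches under additional hypotheses on the iteration. Powell (1986) showed that DFP with unit steps can be very slow on a quadratic.

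The closest earlier work is that of Liu, Wang, Wen, Yuan and Zhang (2026). They proved that the strong Wolfe conditions do not guarantee convergence of DFP on uniformly convex functions. In their planar example the iterates accumulate on a circle, and the Hessian can be made Hölder continuous with any exponent below one. They also proved that DFP converges under the Wolfe conditions on strongly convex functions of two variables with locally Lipschitz Hessian. One might therefore hope that failure is confined to rough objective functions, to unusual steplengths, or to exceptional initial data.

Our main result, Theorem 4.1, excludes all three hopes at once for convex functions. The objective is a strictly convex polynomial in two variables. All steplengths equal one and satisfy (1.4) and (1.6) with $\alpha=1/4$ and $\beta=0.7$. The initial data $(x_1,B_1)$ range over an open set, and the iterates converge to a nonstationary point. The Hessian is singular at that point only; by the planar theorem just quoted, no strongly convex polynomial in two variables could serve.

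The idea of prescribing a periodic pattern of steps and then fitting a function to it comes from the nonconvex BFGS examples of Dai (2002), (2013) and Mascarenhas (2004). The example of Dai (2013) is a polynomial and has unit steps. Xie (2026) uses a self-similar cycle to make BFGS converge to a nonstationary corner of a nonsmooth convex function. Our cycle shrinks at an algebraic rate, and it must be coupled to the growth of the large eigenvalue of $B_k$.

In §2 we derive a limiting model of the iteration, and in §3 we give a condition on the model that implies failure. We verify it for unit steplengths in §4. In §5 we obtain the same behavior on a strongly convex function with Lipschitz gradient that fails to be twice differentiable at one point. In §6 we treat arbitrary Wolfe parameters, using a quartic and steplengths of our own choice. Consequences for $\phi$ near 1 are given in §7.

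## 2. Preliminaries

We write $x=(u,v)$ and consider functions of the following kind.

**ASSUMPTION 2.1.** *There are an integer $p\ge2$ and a real analytic function $h$ on an open interval $I$, with $h''>0$, such that*

$$f(u,v)=v+v^p\,h(u/v)\qquad\text{whenever } v>0 \text{ and } u/v\in I. \tag{2.1}$$

Put $\xi=u/v$, $\varepsilon=v^{p-1}$ and $\psi(\xi)=ph(\xi)-\xi h'(\xi)$. Then

$$g=\big(\varepsilon h'(\xi),\ 1+\varepsilon\psi(\xi)\big)^T. \tag{2.2}$$

Thus $g\to(0,1)^T$ if $v\to0$ while $\xi$ stays in a compact subset of $I$.

For $v>0$, each positive definite matrix has a unique representation

$$B=\kappa v^{p-2}\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac1{\sigma v^p}\begin{pmatrix}-\mu\varepsilon\\1\end{pmatrix}\begin{pmatrix}-\mu\varepsilon&1\end{pmatrix},\qquad \kappa,\sigma>0,\quad\mu\in\mathbf R. \tag{2.3}$$

Indeed, $B_{22}=1/(\sigma v^p)$, $B_{12}=-\mu/(\sigma v)$, and $\kappa v^{p-2}$ is the Schur complement of $B_{22}$. We use $(\xi,\kappa,\mu,\sigma,v)$ as coordinates for the pair $(x,B)$.

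Consider one DFP step of length $\lambda$, and mark the new quantities with a plus sign. Define

$$a=-\lambda\,\frac{h'(\xi)+\mu}{\kappa},\qquad b=\lambda\sigma-\mu a,\qquad \delta=b-h'(\xi)a=\lambda\sigma+\frac{\kappa a^2}{\lambda}, \tag{2.4}$$

$$\eta=h'(\xi+a)-h'(\xi),\quad \Delta\psi=\psi(\xi+a)-\psi(\xi),\quad D=h(\xi+a)-h(\xi)-h'(\xi)a. \tag{2.5}$$

Let $(\xi,\kappa,\mu,\sigma,\lambda)$ range over a compact set on which

$$\kappa,\sigma,\lambda>0,\qquad a\ne0,\qquad \xi,\ \xi+a\in I. \tag{2.6}$$

Then $\eta a$ is bounded below by a positive constant. The estimates that follow hold uniformly on this set as $\varepsilon\to0$.

Solving $Bs=-\lambda g$ with (2.2) and (2.3) gives

$$s=\big(v(a+O(\varepsilon)),\ -v^p(b+O(\varepsilon))\big)^T.$$

It follows that

$$v_+=v\big(1-\varepsilon b+O(\varepsilon^2)\big),\qquad \xi_+=\xi+a+O(\varepsilon), \tag{2.7}$$

and that $y=\varepsilon(\eta,\Delta\psi)^T+O(\varepsilon^2)$. The quantities in the line search conditions are therefore

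$$\begin{aligned}
-g^Ts&=v^p(\delta+O(\varepsilon)),\\
y^Ts&=v^p(\eta a+O(\varepsilon)),\\
f(x)-f(x_+)&=v^p(\delta-D+O(\varepsilon)).
\end{aligned}\tag{2.8}$$

In particular $y^Ts>0$ for small $\varepsilon$, so $B_+$ is positive definite.

Since $Bs=-\lambda g$, the update (1.2) can be written as

$$B_+=B+\lambda\frac{gy^T+yg^T}{y^Ts}+\Big(1-\lambda\frac{g^Ts}{y^Ts}\Big)\frac{yy^T}{y^Ts}.$$

The last term is $O(\varepsilon/v)$. Hence

$$(B_+)_{22}=\frac1{\sigma v^p}\Big(1+\varepsilon\frac{2\lambda\sigma\Delta\psi}{\eta a}+O(\varepsilon^2)\Big),\qquad (B_+)_{12}=\frac1v\Big(-\frac\mu\sigma+\frac\lambda a+O(\varepsilon)\Big).$$

Together with (2.7), these formulas determine $\sigma_+$ and $\mu_+$. To find $\kappa_+$, multiply the secant equation $B_+s=y$ on the left by $(1,\mu_+\varepsilon_+)$. By (2.3) the result is

$$\kappa_+v_+^{p-2}\,v(a+O(\varepsilon))=\varepsilon(\eta+O(\varepsilon)).$$

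We collect these estimates in a lemma.

**LEMMA 2.1.** *Let Assumption 2.1 hold. Uniformly on compact sets satisfying (2.6), a DFP step with sufficiently small $\varepsilon$ satisfies (2.7), (2.8) and*

$$\kappa_+=\frac\eta a+O(\varepsilon),\qquad \mu_+=\mu-\frac{\lambda\sigma}a+O(\varepsilon), \tag{2.9}$$

$$\sigma_+=\sigma\Big(1+\varepsilon\Big[pb-\frac{2\lambda\sigma\Delta\psi}{\eta a}\Big]+O(\varepsilon^2)\Big). \tag{2.10}$$

## 3. A condition for failure

Setting $\varepsilon=0$ in Lemma 2.1 freezes $\sigma$ and leaves the *model iteration*

$$a_i=-\lambda_i\frac{h'(\xi_i)+\mu_i}{\kappa_{i-1}},\qquad \xi_{i+1}=\xi_i+a_i,\qquad \kappa_i=\frac{\eta_i}{a_i},\qquad \mu_{i+1}=\mu_i-\frac{\lambda_i\sigma}{a_i}. \tag{3.1}$$

Its state before step $i$ is $z_i=(\xi_i,\kappa_{i-1},\mu_i)$. We let $\lambda_i$ be a positive analytic function of $(z_i,\sigma)$, and require these functions to repeat with some period $N$. The main case is $\lambda_i\equiv1$. Let $F_\sigma$ be the map $z_1\mapsto z_{N+1}$.

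A *cycle* is an $N$-periodic solution of (3.1) satisfying (2.6). It is *attracting* if the Jacobian of $F_\sigma$ at $z_1$ has spectral radius less than one. It is *admissible* if

$$D_i<(1-\alpha)\delta_i,\qquad |\delta_i-\eta_ia_i|<\beta\delta_i,\qquad i=1,\dots,N. \tag{3.2}$$

By the implicit function theorem, an attracting admissible cycle belongs to an analytic family of such cycles, with initial states $z(\sigma)$. Along this family we define

$$E(\sigma)=\sum_{i=1}^N\Big[pb_i-\frac{2\lambda_i\sigma\Delta\psi_i}{\eta_ia_i}\Big],\qquad \bar b(\sigma)=\sum_{i=1}^Nb_i.$$

Since $\delta_i-D_i=b_i-h(\xi_{i+1})+h(\xi_i)$, admissibility gives

$$\bar b(\sigma)=\sum_{i=1}^N(\delta_i-D_i)>0. \tag{3.3}$$

The mechanism of failure can now be described. In each period the iterates oscillate in $u$, while $v$ decreases by about $\bar b v^p$. The oscillation can persist only if $B_{22}$ grows like $v^{-p}$, that is, if $\sigma$ stays in the range where the cycle exists. By (2.10), $E$ is the drift of $\sigma$ over one period. If this drift is restoring, then $B_{22}$ grows at the required rate and the iterates never reach the line $v=0$. The proof is a trapping argument of the kind used in the method of averaging.

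**THEOREM 3.1.** *Let Assumption 2.1 hold. Suppose that the model has an attracting admissible cycle at $\sigma_0>0$, and that $E$ changes sign from positive to negative as $\sigma$ increases through $\sigma_0$. Then there is a nonempty open set of pairs $(x_1,B_1)$ from which the DFP method, with steplengths given by the same functions $\lambda_i$, satisfies (1.4) and (1.6) at every iteration, and*

$$x_k\to0,\qquad g_k\to(0,1)^T.$$

*Along each such sequence, $kv_k^{p-1}$ lies between two positive constants.*

*Proof.* Choose a norm $|\cdot|$ on $\mathbf R^3$ in which the Jacobian of $F_{\sigma_0}$ at $z(\sigma_0)$ has norm less than one. There are then $\theta<1$, $r_0>0$ and an interval $J=[\sigma^-,\sigma^+]$ about $\sigma_0$ such that $E(\sigma^-)>0>E(\sigma^+)$ and

$$|F_\sigma(z)-z(\sigma)|\le\theta|z-z(\sigma)|\qquad\text{if }\sigma\in J,\ |z-z(\sigma)|\le r_0.$$

We take $J$ and $r_0$ so small that the $N$ model steps from each of these states satisfy (2.6) and (3.2). For $0<\varepsilon_0\le r\le r_0$, define the open set

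$$\mathcal T=\{(x,B):\ \sigma^-<\sigma<\sigma^+,\quad |z-z(\sigma)|<r,\quad v>0,\quad \varepsilon<\varepsilon_0\}.$$

Take $N$ DFP steps from a point of $\mathcal T$. If $\varepsilon_0$ is small, Lemma 2.1 shows that they stay within $O(\varepsilon)$ of the model steps. By (2.8) and (3.2), they satisfy (1.4) and (1.6). Denoting the final values by primes, we have

$$z'=F_\sigma(z)+O(\varepsilon), \tag{3.4}$$

$$\sigma'=\sigma+\sigma\varepsilon\,[E(\sigma)+O(r)], \tag{3.5}$$

$$\frac1{\varepsilon'}=\frac1\varepsilon+(p-1)\,[\bar b(\sigma)+O(r)]. \tag{3.6}$$

The constants here do not depend on $r$ or $\varepsilon_0$.

First fix $r$ so small that the bracket in (3.6) is bounded below by a positive constant, and the bracket in (3.5) is positive near $\sigma^-$ and negative near $\sigma^+$. Then choose $\varepsilon_0$ sufficiently small. The variable $\sigma$ moves by $O(\varepsilon_0)$, and it moves inward near either endpoint, so $\sigma^-<\sigma'<\sigma^+$. Moreover $\varepsilon'<\varepsilon$, and

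$$|z'-z(\sigma')|\le\theta r+O(\varepsilon_0)<r.$$

Thus $N$ steps map $\mathcal T$ into itself.

By (3.6), the increase of $1/\varepsilon$ in each period lies between two positive constants. Hence $\varepsilon_k$ has exact order $1/k$. Since $\xi_k$ stays in a compact subset of $I$, we have $x_k\to0$, and (2.2) gives the limit of $g_k$. □

The sign of $E$ can be adjusted without disturbing the cycles. Define

$$S(\sigma)=\sum_{i=1}^N\frac{\lambda_i\sigma}{\eta_i}. \tag{3.7}$$

**LEMMA 3.1.** *Replace $h$ by $h(\xi)+\ell\xi+C$, replace $\mu_i$ by $\mu_i-\ell$, and shift the steplength functions accordingly. Then attracting admissible cycles remain attracting admissible cycles, and $E$ becomes*

$$E(\sigma)-2(p-1)\ell\,S(\sigma). \tag{3.8}$$

*Proof.* The quantities $a_i,\eta_i,\kappa_i,\delta_i,D_i$ are unchanged along every model orbit. The number $b_i$ increases by $\ell a_i$, and $\Delta\psi_i$ increases by $(p-1)\ell a_i$. Since $\sum a_i=0$ on a cycle, (3.8) follows. □

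## 4. Failure with unit steplengths

In this section $\lambda_i\equiv1$, $\alpha=1/4$ and $\beta=0.7$. The first equation of (3.1) gives $\mu_i=-h'(\xi_i)-\kappa_{i-1}a_i$, so the last one becomes

$$\kappa_i(a_i+a_{i+1})-\kappa_{i-1}a_i=\frac\sigma{a_i}. \tag{4.1}$$

For $\sigma=92$ there is the following solution of period six.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\xi_i$ | 0 | 1 | 3 | 7 | 6 | 4 |
| $h'(\xi_i)$ | 0 | 43 | 87 | 235 | 192 | 148 |
| $a_i$ | 1 | 2 | 4 | −1 | −2 | −4 |
| $\eta_i$ | 43 | 44 | 148 | −43 | −44 | −148 |
| $\kappa_i$ | 43 | 22 | 37 | 43 | 22 | 37 |
| $\delta_i$ | 129 | 264 | 444 | 129 | 264 | 444 |

Indeed, for $i=1,2,3$, equation (4.1) reads $129-37=92$, $132-86=46$ and $111-88=23$. The other three equations are the negatives of these.

The ratios $\eta_ia_i/\delta_i$ are $\frac13,\frac13,\frac43$, repeated, so the second inequality in (3.2) holds. Let $L$ be the piecewise linear interpolant of the values $h'(\xi_i)$ on $[0,7]$. It is strictly increasing, with slopes $43,22,61,22,43$. If $h'=L$, the values of $D_i$ are $\frac{43}2,44,323$, repeated, and so

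$$D_i/\delta_i\le 323/444<3/4.$$

Therefore the cycle is admissible whenever $h'$ takes the tabulated values and is uniformly close enough to $L$ on $[0,7]$.

The second derivatives $h''(\xi_i)$ are still free. We use them to stabilize the cycle and to make $S$ change sign.

**LEMMA 4.1.** *There are positive numbers $c_1,\dots,c_6$ with the following property. If $h$ is as in Assumption 2.1, $h'$ takes the tabulated values, and $h''(\xi_i)=c_i$, then the cycle is attracting, and along its continuation*

$$S(92)=0,\qquad S'(92)>0.$$

*Proof.* Let $X_i$ and $U_i$ be first-order variations of $\xi_i$ and $h'(\xi_i)$, and denote other variations by dots. Then

$$\dot a_i=X_{i+1}-X_i,\qquad \dot\eta_i=U_{i+1}-U_i=a_i\dot\kappa_i+\kappa_i\dot a_i, \tag{4.2}$$

and (4.1) gives

$$(a_i+a_{i+1})\dot\kappa_i-a_i\dot\kappa_{i-1}+\kappa_i(\dot a_i+\dot a_{i+1})+\Big(\frac{92}{a_i^2}-\kappa_{i-1}\Big)\dot a_i=\frac{\dot\sigma}{a_i}. \tag{4.3}$$

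For a fixed function $h$ we also have $U_i=h''(\xi_i)X_i$.

We begin with the symmetric choice $h''(\xi_i)=c_i^0$, where

$$c^0=\big(43,\ 30,\ \tfrac{86}3,\ 43,\ 30,\ \tfrac{86}3\big).$$

In this case (4.2) gives

$$\dot\kappa_0=-\tfrac32X_1-\tfrac{25}{12}X_0,\quad \dot\kappa_1=-13X_2,\quad \dot\kappa_2=\tfrac{10}3X_3-4X_2,\quad \dot\kappa_3=\tfrac32X_4+\tfrac{25}{12}X_3.$$

Equations (4.3) for $i=1,2,3$ become

$$\begin{aligned}
43X_3+16X_2-\tfrac{193}2X_1+\tfrac{25}{12}X_0&=\dot\sigma,\\
22X_4&=\dot\sigma/2,\\
37X_5-\tfrac{47}4X_4-\tfrac{167}6X_3+16X_2&=\dot\sigma/4.
\end{aligned}\tag{4.4}$$

When all indices increase by three, the coefficients stay the same and the right-hand sides change sign.

Let $\dot\sigma=0$. After the first step, every solution of the linearized model satisfies these equations. The second one gives $X_{3j+1}=0$ for $j\ge1$. With $M_j=\max(|X_{3j}|,|X_{3j+2}|)$, the other two give

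$$|X_{3j+3}|\le\tfrac12M_j,\qquad |X_{3j+5}|\le\tfrac1{37}\big(\tfrac{167}{12}+16\big)M_j=\tfrac{359}{444}M_j.$$

Thus $X_i\to0$, and consequently $\dot\kappa_i\to0$ and $\dot\mu_i\to0$. The cycle is therefore attracting for $c^0$, and by continuity for all nearby second derivatives.

Next let $\dot\sigma=1$, and seek a solution $X^0$ of (4.4) with $X^0_{i+3}=-X^0_i$. We find $X_1^0=-1/44$ and

$$\tfrac{491}{12}X_3^0+16X_2^0=-\tfrac{105}{88},\qquad \tfrac{167}6X_3^0+21X_2^0=-\tfrac{91}{176}.$$

Hence

$$X_2^0=\frac{25459}{176\cdot4967},\qquad X_3^0=-\frac{4431}{22\cdot4967}.$$

All the $X_i^0$ are nonzero. Put $U_i^0=c_i^0X_i^0$. For this solution $\dot\eta_{i+3}=-\dot\eta_i$, so the variation of $\sum_{i=1}^6 1/\eta_i$ is zero.

To break the symmetry, we use a second solution of (4.2) and (4.3), this time with $\dot\sigma=0$ and with no relation imposed between $U_i$ and $X_i$:

$$\begin{aligned}
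\dot a&=(31,\,-155,\,124,\,31,\,-155,\,124),\\
\dot\kappa&=(1569,\,120,\,-1080,\,-1569,\,-120,\,1080),\\
\dot\eta&=(2902,\,-3170,\,268,\,2902,\,-3170,\,268).
\end{aligned}$$

The six equations (4.3) reduce to the three identities

$$\begin{aligned}
4707-1080-5332+1705&=0,\\
720-3138-682+3100&=0,\\
-3240-480+5735-2015&=0.
\end{aligned}$$

Both $\dot a$ and $\dot\eta$ have sum zero, so they are the differences of periodic sequences $X^1$ and $U^1$. The corresponding variation of $\sum1/\eta_i$ is

$$\gamma=-2\Big(\frac{2902}{43^2}-\frac{3170}{44^2}+\frac{268}{148^2}\Big)=0.111\ldots>0.$$

Finally, for a small $t>0$, set

$$c_i=\frac{U_i^0+tU_i^1}{X_i^0+tX_i^1}.$$

These numbers tend to $c_i^0$ as $t\to0$. We may therefore fix $t$ so that they are positive and the cycle is attracting. If $h''(\xi_i)=c_i$, then $X^0+tX^1$ is a periodic solution of the linearized equations with $\dot\sigma=1$. It is the only one, because the Jacobian of $F_\sigma$ does not have the eigenvalue 1. Hence it is the derivative of the cycle with respect to $\sigma$. The table gives $\sum1/\eta_i=0$, so $S(92)=0$ and $S'(92)=92t\gamma>0$. □

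We now fit a convex polynomial to these data.

**LEMMA 4.2.** *There is a polynomial $h$ of even degree $p$, with $h''>0$ on $\mathbf R$, that satisfies the interpolation conditions of Lemma 4.1 and makes the cycle admissible. It can be chosen so that, for each $\ell$ and all sufficiently large $C$, the form*

$$P(u,v)=v^ph(u/v)+\ell uv^{p-1}+Cv^p \tag{4.5}$$

*has a positive definite Hessian at every point other than the origin.*

*Proof.* Modify the step function $L'$ near the six nodes, preserving its integral between adjacent nodes, to obtain a positive continuous function $\omega$ on $[0,7]$ with $\omega(\xi_i)=c_i$. This can be done with $\int_0^\xi\omega$ as close to $L(\xi)$ as we wish, uniformly in $\xi$.

Fix $t_0>0$ such that $\omega>t_0(1+\xi^2)^5$ on $[0,7]$. By the Weierstrass theorem, there is a polynomial $q$ for which $q^2+t_0(1+\xi^2)^5$ is arbitrarily close to $\omega$ on this interval. Let $h_0$ be the polynomial with this second derivative and with $h_0(0)=h_0'(0)=0$. Choose an even $p\ge\deg h_0+3$, and then $t_1>0$ so small that $t_1(1+\xi^2)^{p/2}$ is arbitrarily small in $C^2[0,7]$. Put

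$$h=h_0+t_1(1+\xi^2)^{p/2}+R,$$

where $R(0)=0$ and $R'$ is the Hermite interpolant, of degree at most 11, that corrects the twelve values $h'(\xi_i)$ and $h''(\xi_i)$.

The coefficients of $R$ depend linearly on the errors being corrected, through a fixed map. We can therefore arrange that $|R''|\le\frac12t_0(1+\xi^2)^5$ on $\mathbf R$, and that $h'$ is close enough to $L$ for admissibility. Then $h''>0$ on $\mathbf R$.

Now consider (4.5) with $C=0$. This form is $t_1(u^2+v^2)^{p/2}$ plus a form divisible by $v^3$. Its Hessian is thus positive definite on the unit circle near the two points where $v=0$. On the rest of the circle, both $v^{p-2}$ and $P_{uu}=v^{p-2}h''(u/v)$ are bounded below by positive constants. The term $Cv^p$ adds $Cp(p-1)v^{p-2}$ to $P_{vv}$ and changes no other entry. For large $C$ the Hessian is therefore positive definite on the whole circle, and homogeneity completes the proof. □

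**THEOREM 4.1.** *There are a strictly convex polynomial $f$ on $\mathbf R^2$ and a nonempty open set of pairs $(x_1,B_1)$, with $B_1$ positive definite, having the following properties.*

(i) *The level sets of $f$ are bounded, and its Hessian is positive definite except at the origin.*

(ii) *From each such pair, the DFP method with $\lambda_k=1$ satisfies (1.4) and (1.6) at every iteration, for all $\alpha\le1/4$ and $\beta\ge0.7$.*

(iii) *The iterates converge to the origin, where the gradient is $(0,1)^T$.*

*Proof.* Take $h$ and $p$ from Lemma 4.2. By Lemma 4.1 there are $\sigma_1<92<\sigma_2$ such that the cycles are attracting and admissible throughout $[\sigma_1,\sigma_2]$, and

$$S(\sigma_1)<0<S(\sigma_2).$$

For large $\ell$, the function (3.8) is positive at $\sigma_1$ and negative at $\sigma_2$. Being analytic, it changes sign from positive to negative at some point between them.

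Fix such an $\ell$, choose $C$ by Lemma 4.2, and let $f=v+P$. Euler's identity $p(p-1)P=x^T\nabla^2P\,x$ shows that $P>0$ away from the origin. Hence $f$ has bounded level sets. It is strictly convex because its Hessian is positive definite except at one point. This proves (i). Statements (ii) and (iii) follow from Lemma 3.1 and Theorem 3.1. □

For these values of $\alpha$ and $\beta$, every line search that takes $\lambda=1$ whenever it is acceptable produces the failing sequence. With the same function, initial data and line search, every method with $\phi\in[0,1)$ converges superlinearly to the minimizer, by Byrd, Nocedal and Yuan (1987, §§4–5).

Since DFP is invariant under linear changes of variables, we may also transform the example so that the open set contains a pair with $B_1=I$. The method then fails from an open set of starting points with the standard initial matrix.

## 5. Strongly convex problems

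The model iteration does not involve $p$. Taking $p=2$ gives strong convexity at the cost of smoothness at one point.

**THEOREM 5.1.** *There is a strongly convex function on $\mathbf R^2$, with Lipschitz continuous gradient and infinitely differentiable except at the origin, for which statements (ii) and (iii) of Theorem 4.1 hold on a nonempty open set of initial pairs.*

*Proof.* Take the polynomial $h$ of Lemma 4.2, but use $p=2$ in Assumption 2.1. Choose $\ell$ as in the proof of Theorem 4.1.

Extend $h(\xi)+\ell\xi$ from a bounded open interval containing the cycles to a smooth function $\tilde h$ on $\mathbf R$, with $\tilde h''>0$ everywhere and $\tilde h''=1$ outside a compact set. Then $\tilde h-\xi^2/2$ is affine for large positive $\xi$ and for large negative $\xi$. Let $\rho$ be a smooth function of compact support that equals one on $[-1,1]$, and put

$$\chi(\xi)=\rho(\xi/T)\big(\tilde h(\xi)-\xi^2/2\big).$$

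For large $T$ we have $\chi''=O(1/T)$ on $|\xi|\ge T$. Hence $1+\chi''$ has a positive lower bound on $\mathbf R$. Define

$$f(u,v)=v+\tfrac12u^2+Cv^2+\begin{cases}v^2\chi(u/v),&v>0,\\0,&v\le0.\end{cases}$$

This function is continuously differentiable, and it is smooth away from the origin. Its Hessian is homogeneous of degree zero, and therefore bounded, while $f_{uu}$ has a positive lower bound. For large $C$ the Hessian is uniformly positive definite. Integration along segments that avoid the origin, followed by continuity, gives strong convexity and a Lipschitz gradient. Lemma 3.1 and Theorem 3.1 now apply. □

## 6. Accurate line searches

DFP converges with exact line searches, so it is natural to ask whether a sufficiently small fixed $\beta$ prevents failure on convex polynomials. It does not, even for quartics. Consider

$$f_\ell(u,v)=v+\tfrac14(u^2+v^2)^2+\ell uv^3+2\ell^2v^4. \tag{6.1}$$

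The Hessian of $\frac14(u^2+v^2)^2$ is at least $(u^2+v^2)I$. The Hessian of $f_\ell$ is therefore at least

$$\begin{pmatrix}u^2+v^2&3\ell v^2\\3\ell v^2&(u+3\ell v)^2+(1+15\ell^2)v^2\end{pmatrix},$$

which is positive definite away from the origin. Thus $f_\ell$ is strictly convex, with bounded level sets.

**THEOREM 6.1.** *Let $0<\alpha<\frac12$ and $\alpha<\beta<1$. For every sufficiently large $\ell$, there is a nonempty open set of pairs $(x_1,B_1)$ from which steplengths satisfying (1.4) and (1.6) can be chosen so that the DFP iterates for $f_\ell$ converge to the nonstationary point $0$. At every iteration the unit steplength violates (1.5), so no acceptable unit step is passed over.*

*Proof.* By Lemma 3.1 we may construct the cycles for $p=4$ and $h=\frac14(1+\xi^2)^2$. For a small $\tau>0$, let

$$(\zeta_1,\zeta_2,\zeta_3)=(1,\ 1+\tau,\ 1+2\tau),\qquad \bar\mu_i=-h'(\zeta_i),$$

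and extend both sequences with period three. Put $r_i=h'(\xi_i)+\mu_i$. By (3.1),

$$\mu_{i+1}=\mu_i+\frac{\sigma\kappa_{i-1}}{r_i}, \tag{6.2}$$

which does not depend on $\lambda_i$. We use $\lambda_i$ to make $\mu_{i+2}=\bar\mu_{i+2}$. By (6.2), this requires

$$\big(h'(\xi_{i+1})+\mu_{i+1}\big)\big(\bar\mu_{i+2}-\mu_{i+1}\big)=\sigma\,\frac{h'(\xi_{i+1})-h'(\xi_i)}{\xi_{i+1}-\xi_i}. \tag{6.3}$$

For $(\xi_i,\mu_{i+1},\sigma)$ near $(\zeta_i,\bar\mu_{i+1},0)$, the implicit function theorem gives an analytic solution $\xi_{i+1}=\Xi_i(\xi_i,\mu_{i+1},\sigma)$ near $\zeta_{i+1}$, with $\partial\Xi_i/\partial\xi_i=O(\sigma)$. Our steplength is

$$\lambda_i=-\kappa_{i-1}(\xi_{i+1}-\xi_i)/r_i.$$

For small $\sigma$, the composition of the three maps $\Xi_i(\cdot,\bar\mu_{i+1},\sigma)$ has a fixed point depending analytically on $\sigma$. When $\sigma>0$ this gives a cycle, with

$$\xi_i=\zeta_i+O(\sigma),\qquad \mu_i=\bar\mu_i,\qquad r_i=-\frac{\sigma\kappa_{i-1}}{\bar\mu_i-\bar\mu_{i+1}}\ne0,\qquad \lambda_i\sigma=a_i(\bar\mu_i-\bar\mu_{i+1})>0. \tag{6.4}$$

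In particular the steplength functions are positive and analytic near the cycle. On a nearby orbit, $\mu_i=\bar\mu_i$ for $i\ge3$. From then on, variations of $\xi_i$ are multiplied by $O(\sigma)$ at each step, and $\kappa_i$ is a function of $\xi_i$ and $\xi_{i+1}$. Hence the cycle is attracting for small $\sigma$.

As $\sigma\to0$, (2.4) and (6.4) give $\lambda_i\to\infty$ and $\eta_ia_i/\delta_i\to1$. Taylor expansion shows that the limit of $D_i/\delta_i$ is $\frac12+O(\tau)$. The cycle is therefore admissible if first $\tau$ and then $\sigma$ are small enough. By (2.8), the unit trial step has

$$\frac{g(x+d)^Td}{g^Td}=1-\frac{a_i\,[h'(\xi_i+a_i/\lambda_i)-h'(\xi_i)]}{\delta_i}+O(\varepsilon). \tag{6.5}$$

On the cycle the fraction on the right tends to zero with $\sigma$. Thus (6.5) exceeds $\beta$ when $\sigma$, and then $\varepsilon$, are small.

It remains to examine the drift. Since $\bar\mu_i-\bar\mu_{i+1}=\eta_i-r_{i+1}+r_i$ and $\sum a_i=0$, equations (3.7) and (6.4) give

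$$S(\sigma)=\sum_{i=1}^3r_i\Big(\frac1{\kappa_i}-\frac1{\kappa_{i-1}}\Big)=\sigma\sum_{i=1}^3\frac{\kappa_i-\kappa_{i-1}}{\kappa_i(\bar\mu_i-\bar\mu_{i+1})}.$$

At $\sigma=0$ we have $\bar\mu_i-\bar\mu_{i+1}=\kappa_ia_i$, where

$$a=(\tau,\tau,-2\tau),\qquad \kappa=(4+3\tau,\ 4+9\tau,\ 4+6\tau)+O(\tau^2).$$

Hence

$$S'(0)=\tfrac1{16}\big(-3+6+\tfrac32\big)+O(\tau)=\tfrac9{32}+O(\tau).$$

Fix $\tau$, and then $\sigma_2>0$, so that all the preceding properties hold on $(0,\sigma_2]$ and $S(\sigma_2)>0$.

For large $\ell$, the drift (3.8) is negative at $\sigma_2$. As $\sigma\to0$, we have $S(\sigma)\to0$ and $\lambda_i\sigma/(\eta_ia_i)\to1$, while $\sum\Delta\psi_i=0$. The drift therefore tends to $4\lim\bar b(\sigma)$. This limit is positive, since each $\delta_i-D_i$ in (3.3) has a positive limit. So the drift changes sign from positive to negative at a point of $(0,\sigma_2)$, and Theorem 3.1 applies. Taking $J$, $r$ and $\varepsilon_0$ small in its proof keeps (6.5) above $\beta$ at every iteration. □

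Neither the dimension nor the degree of this example can be lowered. In one variable DFP coincides with BFGS. In two variables, a convex polynomial of degree less than four with bounded level sets is a strongly convex quadratic, and the convergence theorem quoted in §1 applies.

## 7. Final remarks

The experiments of Byrd, Nocedal and Yuan (1987, §6) show iteration counts rising sharply as $\phi$ approaches 1, and their theory requires a variable parameter to stay bounded away from 1. Our example bears on both points.

**COROLLARY 7.1.** *For the polynomial of Theorem 4.1 there are an initial pair and a constant $c>0$ with the following property. If $1-c/k\le\phi_k\le1$ for all $k<K$, then the Broyden method with unit steplengths satisfies $\|g_k\|\ge\frac12$ for all $k\le K$, and these steps satisfy (1.4) and (1.6) with $\alpha=1/4$ and $\beta=0.7$.*

*Proof.* In the setting of §2, $s^TBs=O(v^p)$, and the two components of $w$ are $O(v^{-1})$ and $O(v^{-p})$. Subtracting (1.3) therefore changes $\sigma_+$ and $\mu_+$ by $O(1-\phi)$. The formula for $\kappa_+$ still follows from the secant equation.

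Provided that $1-\phi_k\le r\varepsilon_k$, these changes are absorbed by the error terms in (3.4)–(3.6). After decreasing $r$ and $\varepsilon_0$, the trapping argument applies for as long as this condition holds. It gives $\varepsilon_k\ge c'/k$, with $c'$ independent of the $\phi_k$. Take $c=rc'$ and use induction on $k$. The bound on $g_k$ follows from (2.2). □

Thus, on one fixed problem, the method with constant parameter $\phi$ needs at least a constant multiple of $1/(1-\phi)$ iterations to reduce the gradient norm below $\frac12$. The method with $\phi_k=1-c/k$ never does so.

We end with the limits of the results. The polynomial in Theorem 4.1 comes from an approximation argument, and we have not estimated its degree or the size of the open set. All statements assume exact arithmetic. Adding a sum of squares of new variables, started at zero with a block diagonal $B_1$, gives failure in every dimension $n\ge2$, but we claim openness only in the plane. Finally, our examples do not decide whether unit steps can fail from an open set when the objective is both uniformly convex and twice continuously differentiable.
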